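# On the High-Probability Convergence of Clipped Gradient Methods without Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** On convex problems with heavy-tailed noise, clipping gives SGD the optimal rate with only a logarithmic dependence on the failure probability, even at the last iterate. We show that this fails for smooth star-convex objectives, and that no tuning repairs it. Our lower bound allows arbitrary adaptive and randomized stepsizes, restarts, and an arbitrary output computed from the whole run. It also allows each step to combine the last $T^{1-a}$ gradients, for any $a>0$. For every tail index, all such clipped methods lose a polynomial factor in the number of samples $T$. Under finite variance, the best high-probability rate obtainable from Clipped-SGD is $T^{-3/8}$, up to a logarithm. In contrast, clipped heavy ball with momentum tending to one attains the convex rate at its last iterate. Long momentum therefore improves the exponent of the noise term in a way that neither stepsize adaptation nor post-processing can reproduce.

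## 1 Introduction

Suppose that the gradient noise has only a finite $p$-th moment, where $p\in(1,2]$. The error of SGD can then depend polynomially on $1/\delta$, where $\delta$ is the failure probability [1]. For convex objectives, clipping removes this defect. Liu [2] recently showed that the last iterate of Clipped-SGD has error of order $(\ln(1/\delta)/T)^{1-1/p}$, matching the rate for its average iterate [3, 4].

The assumption on the objective in [2] has two parts: convexity, and (strong) star-convexity about a minimizer. Only the second is plausible for the nonconvex problems on which clipping is mostly used. Star-convexity [5] has been observed along neural network training runs [6], and a relaxation of it holds for learning linear dynamical systems [7]. It also suffices for the usual bound on the mean suboptimality of the iterates, so a random iterate attains the convex rate with constant probability.

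High probability is a different matter. Averaging the iterates uses convexity, and so does the last-iterate argument of [2]. Still, most iterates are good, and one might expect that a better stepsize rule or selection rule would find one reliably. This raises the following question:

> *Without convexity, can any way of tuning Clipped-SGD and post-processing its run attain the optimal high-probability rate? If not, what is missing?*

### 1.1 Our Contributions

The answer is no, and what is missing is long momentum. In this summary the objective is smooth and star-convex, the problem parameters are fixed, and $\delta=1/T$.

- We prove a lower bound for every clipped method whose steps combine its last $w$ stochastic gradients (Theorem 1). The coefficients may be adaptive and random, and the output may be any function of the data. For every $p$ and every $w\le T^{1-a}$, the rate is polynomially worse than the convex one.
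- For Clipped-SGD itself ($w=1$) and $p=2$, the lower bound is $\Omega(T^{-3/8})$. A randomized stepsize rule attains $\widetilde O(T^{-3/8})$ at its last iterate (Theorem 2), so this exponent is exact.
- Clipped heavy ball with a deterministic schedule attains the convex rate $O((\ln(1/\delta)/T)^{1-1/p})$ at its last iterate (Theorem 3).

Theorem 1 is the main result. Since the output is unrestricted, it shows that the data collected by a short-memory method do not identify a good point. Section 4 describes the construction.

### 1.2 Related Work

**Upper bounds.** For star-convex and quasar-convex objectives, SGD attains the convex rate in expectation at a random iterate [7, 8]. Slower last-iterate rates in expectation appear in [9]. Momentum methods for these classes have been analyzed with line searches on function values [10, 11] and with random extrapolation times [12]. Theorem 3 uses the iterate-averaging form of heavy ball from convex optimization [13, 14, 15]. Theorem 2 combines the two-phase method for making gradients small [16, 8] with the validation step of [17].

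**Lower bounds.** Several works show that momentum gives little or no gain on noisy quadratics or at small stepsizes [18, 19]. The closest result to ours is due to Peng, Tang and Jia [20]. They treat convex objectives, an unknown horizon, and a guarantee required at every iterate, and they separate all adaptive stepsize rules from long momentum. That separation vanishes when the horizon is known. Ours holds with a known horizon and any output.

Our proof borrows three devices. Drori and Shamir [21] use noise in fresh directions to shape the objective between the queries of SGD. Oracles that are informative only rarely appear in [22, 20]. Hiding a bias in a very rare outcome is standard in heavy-tailed estimation [23].

## 2 Preliminary

**Notation.** Norms are Euclidean, $[T]=\{1,\dots,T\}$, and $\mathrm{clip}_\tau(g)$ is the projection of $g$ onto the ball of radius $\tau$. The symbols $O$ and $\Omega$ hide absolute constants, except in rates displayed as a function of $T$ alone.

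**Objective.** We minimize $f:\mathbb R^d\to\mathbb R$ from an initial point $x_1$, using only stochastic gradients.

**Assumption 1.** $f$ has a minimizer $x_\star$ with $\|x_1-x_\star\|\le D$. With $f_\star=f(x_\star)$, it satisfies $f(x)-f_\star\le\langle\nabla f(x),x-x_\star\rangle$ for all $x$.

**Assumption 2.** $f$ is $L$-smooth, that is, $\nabla f$ is $L$-Lipschitz.

**Assumption 3.** A query at $x$ returns $g(x;Z)$, where $Z$ is a fresh draw from a fixed distribution. For all $x$, we have $\mathbb E\,g(x;Z)=\nabla f(x)$ and $\mathbb E\|g(x;Z)-\nabla f(x)\|^p\le\sigma^p$.

These are the smooth, unconstrained assumptions of [2], with $\mu=0$, a single noise level, and convexity removed. We write

$$q=\frac p{p-1},\qquad \varepsilon_T=\frac{\sigma D}{T^{1/q}},\qquad \kappa_T=\frac{LD^2}{\varepsilon_T},\qquad \ell=\Big\lceil\ln\frac3\delta\Big\rceil .$$

For convex objectives, the optimal leading term is $\ell^{1/q}\varepsilon_T$ (see [2] and [20, Section 1]). Note that $\kappa_T$ grows like $T^{1/q}$.

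## 3 Clipped Gradient Methods on Star-Convex Objectives

---
**Algorithm 1** Clipped method with memory $w$

For $t=1,\dots,T$:

1. Query $g_t=g(x_t;Z_t)$ and put it in the buffer. Remove $g_{t-w}$ if it is there.
2. Do one of the following.
   - *Step.* Choose $\eta_{t,s}\ge0$ for each buffered $g_s$, and set $x_{t+1}=x_t-\sum_s\eta_{t,s}g_s$.
   - *Restart.* Let $x_{t+1}$ be any earlier iterate, and empty the buffer.

Output any point $\hat x\in\mathbb R^d$.

*Clipping condition:* $\sum_t\eta_{t,s}\|g_s\|\le D$ for every $s$.

---

Every choice, including $\hat x$, may depend measurably on all past gradients, on private randomness, and on $T,\delta,L,D,\sigma,p$. The buffer restricts only the directions of movement.

**Remark 1.** The case $w=1$ contains Clipped-SGD, $x_{t+1}=x_t-\eta_t\,\mathrm{clip}_{\tau_t}(g_t)$, for any adaptive choices with $\eta_t\tau_t\le D$. It also contains every averaging scheme and every selection among repeated runs. Zero stepsizes are allowed, so a method can pause to estimate a gradient accurately. Larger $w$ covers minibatches and momentum over a window of $w$ samples.

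### 3.1 Short Memory

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $\gamma\ge100$ satisfy*

$$\gamma^{3q-2}\le\kappa_T,\qquad \gamma^{3q}\le T,\qquad 4(w-1)\gamma^{6q}\le T.\tag{1}$$

*Then there is a finite set of instances satisfying Assumptions 1–3 such that every clipped method with memory $w$ has, on at least one of them,*

$$\Pr\big[f(\hat x)-f_\star\ge c\,\gamma\,\varepsilon_T\big]>\gamma^{-3q}.$$

The error thus has a polynomial tail throughout the range (1). This is the behavior that clipping eliminates in the convex case.

Fix $L,D,\sigma,p$, let $T$ be large, and take $\delta\le1/T$. If $w\le T^{1-a}$ with $a\in(0,1]$, no guarantee can be better than

$$\Omega\Big(T^{-\frac1q+\min\left\{\frac a{6q},\ \frac1{q(3q-2)}\right\}}\Big).$$

For $w=1$, the last condition in (1) is void and the bound is $\Omega(\kappa_T^{1/(3q-2)}\varepsilon_T)$. The next result shows that this is sharp under finite variance.

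**Theorem 2.** *Let Assumptions 1–3 hold, and let $T\ge T_0\ell^k$, where $k$ depends only on $p$ and $T_0$ only on $p$ and $LD/\sigma$. Clipped-SGD has a randomized adaptive choice of stepsizes and thresholds, with $\eta_t\tau_t\le D$, such that with probability at least $1-\delta$,*

$$f(x_{T+1})-f_\star=O\big(\ell\,\kappa_T^{1/(q+2)}\varepsilon_T\big).$$

When $p=2$, we have $3q-2=q+2=4$. Hence, for $\delta=1/T$ and large $T$, the minimax error of clipped methods with memory one is

$$\widetilde\Theta\left(\frac{L^{1/4}\sigma^{3/4}D^{5/4}}{T^{3/8}}\right).$$

For $p<2$, both bounds are polynomially worse than $\varepsilon_T$, but they do not match.

### 3.2 Long Memory

We now consider clipped heavy ball, started with $x_0=x_1$:

$$x_{t+1}=x_t+\frac{t-2}{t+1}(x_t-x_{t-1})-\frac{2\alpha t}{t+1}\,\mathrm{clip}_{\tau_t}(g_t),\qquad \tau_t=\frac D{12\ell\alpha t}.\tag{2}$$

**Theorem 3.** *Let Assumptions 1–3 hold, and set*

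$$\alpha=\min\Big\{\frac1{49LT},\ \frac1{20000L\ell^2},\ \frac D{12\sigma T^{1+1/p}\ell^{1/q}}\Big\}.$$

*With probability at least $1-\delta$, the iteration (2) satisfies*

$$f(x_{T+1})-f_\star=O\Big(\frac{LD^2}T+\frac{LD^2\ell^2}{T^2}+\ell^{1/q}\varepsilon_T\Big).$$

The iteration (2) is an instance of Algorithm 1 with $w=T$, although it stores only two iterates. Its leading term is optimal even for convex objectives. Together with Theorem 1, this shows that Algorithm 1 can attain the optimal high-probability exponent, but only by moving along gradients that are $T^{1-o(1)}$ steps old.

## 4 New Idea in Theoretical Analysis

This section gives the intuition for Theorem 1. Take $L$ and $D$ to be constants, and let $b\approx\sigma T^{-1/q}$. An oracle can hide a bias of norm $b$ in an outcome that is unlikely to occur in $T$ queries. So we seek objectives whose gradients agree within $O(b)$ wherever the method can go, while every point has error $G=\gamma b$ for one of them. On a ball of constant radius, such gradients can change the difference of two objectives by only $O(b)$. The reachable set must therefore be long and thin.

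**A tree.** The oracle usually returns zero. Its occasional nonzero answers point mostly along a fresh direction, and this direction depends on all previous step lengths. A short-memory method can use only one such answer at a time. Whatever lengths it chooses, it stays on a tree.

**A clock with a small gradient.** On this tree we define a function $Q$ that grows by about $\min\{s^2,bs\}$ along an edge of length $s$. It has a smooth extension whose gradient on the tree has norm at most $b$, because the gradient forgets old edges exponentially fast. A bump of height $G$ in the variable $Q/G$ is then undetectable, even by a method that stops to measure.

**Decoys.** At a point of height $G$, star-convexity forces a gradient component of order $G$ toward the minimizer, and this is detectable. So all objectives show the same visible drift, along a direction $v_j$ when $Q\approx jG$. For the $j$-th objective, $v_j$ leads to the minimizer and this part of the tree is high. For the others, $v_j$ is a decoy and the objective stays at height $O(b)$.

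**The exponent.** Crossing a bump takes arc length about $\gamma$. Star-convexity tolerates a displacement of about $1/\gamma$ along a decoy, so we set the drift per unit length to $\gamma^{-2}$. (An extra coordinate $v_\bullet$ compensates for slower crossings.) The moment condition then requires about $n=\gamma^{3q}$ nonzero answers. A very short step can lower the objective by about $(b/\gamma)^2$ before the clock restores it. Keeping the height positive requires $n(b/\gamma)^2\lesssim b$, which is the first condition in (1).

## 5 Conclusion and Limitations

For convex objectives, clipping suffices for optimal high-probability rates under heavy tails. For star-convex objectives it does not, regardless of how the stepsizes and the output are chosen. Long momentum restores the optimal rate.

The exact exponent is determined only for $p=2$ and $w=1$. It remains open for $p<2$ and for intermediate memory. The lower bound uses the clipping condition and a dimension that grows with $T$. It does not cover matrix preconditioners or access to function values.

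## A Missing Proofs for Theorems

### A.1 Proof of Theorem 1

The hard objectives come from the following lemma, proved in Appendix B.

**Lemma 1.** *There are absolute constants $C_1,c_1>0$ such that the following holds. Let $\gamma\ge100$, let $n\ge\gamma^6$ be an integer, and let $0<b\le\gamma^2/n$. Put $G=\gamma b$ and $\iota=2/\lceil2n/b\rceil$. A* node *is a sequence $\nu$ of length $|\nu|\le n$ with entries in $\{\pm\iota,\pm2\iota,\dots,\pm2\}$.*

*In some Euclidean space there are points $x_\nu$, unit vectors $e_\nu$, vectors $W_\nu\perp e_\nu$ with $\|W_\nu\|\le2$, and a family $\mathcal H$ of at most $4n/\gamma+4$ functions, with these properties:*

1. *$x_\emptyset=0$, and the child $\nu s$ of $\nu$ satisfies $x_{\nu s}=x_\nu+se_\nu+|s|\gamma^{-2}W_\nu$.*
2. *Each $f\in\mathcal H$ is $C_1$-smooth and satisfies Assumption 1 with $x_1=0$, $D=2$ and $f_\star=0$.*
3. *$\|\nabla f(x_\nu)+GW_\nu\|\le C_1b$ for all $f\in\mathcal H$ and all $\nu$.*
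4. *$\max_{f\in\mathcal H}f(x)\ge c_1G$ at every point $x$ of the space.*

Rescale $x$ and $f$ so that $D=2$ and $L=C_1$. This does not change $\kappa_T$. Set

$$\pi=\gamma^{3q}/T,\qquad n=\lceil4\gamma^{3q}\rceil,\qquad b=c_2/\kappa_T,$$

where $c_2\le1/5$ is an absolute constant fixed below. By (1), $\pi\le1$ and $nb\le\gamma^2$, so Lemma 1 applies.

**The oracle.** Call $\nu$ *admissible* for $x$ if $|\nu|<n$ and $\|x-x_\nu\|\le2|\nu|\iota$. Fix $f\in\mathcal H$. If $x$ has no admissible node, the oracle returns $\nabla f(x)$. Otherwise let $\nu$ be a shortest admissible node, with ties broken independently of $f$, and return

$$g(x;Z)=-\frac{\xi\,G\gamma^2}{\pi}\big(\varsigma e_\nu+\gamma^{-2}W_\nu\big)+2T\zeta\,\big(\nabla f(x)+GW_\nu\big).\tag{3}$$

Here $Z=(\xi,\varsigma,\zeta)$ has independent entries: $\xi$ is Bernoulli$(\pi)$, $\varsigma$ is a uniform sign, and $\zeta$ is Bernoulli$(1/(2T))$.

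The mean of (3) is $\nabla f(x)$. Its first term has $L^p$ norm at most $2\gamma^3b\pi^{-1/q}=2bT^{1/q}$. Since $\|x-x_\nu\|\le2b$, its second term has $L^p$ norm at most $3C_1b(2T)^{1/q}$. Centering at most doubles an $L^p$ norm, and $\sigma=2C_1T^{1/q}/\kappa_T$. So Assumption 3 holds when $c_2$ is small enough.

**The method stays on the tree.** Call time $t$ a *kick* if $\xi_t=1$. Let $E$ be the event that there are fewer than $n$ kicks and that any two are at least $w$ steps apart. Markov's inequality and a union bound give

$$\Pr[E^c]\le\pi T/n+T(w-1)\pi^2\le1/2.$$

Let $E'$ be the event that every $\zeta_t$ is zero. It is independent of $E$ and has probability at least $1/2$.

We claim that on $E\cap E'$, each query has an admissible node whose length is at most the number of earlier kicks. This holds for $x_1$. Suppose it holds up to the present time.

All answers so far are then zero except at kicks, and the buffer contains at most one kick. Let the latest kick occur at the point $x$ with node $\nu$. Until the next kick or restart, the iterates have the form

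$$x+s(\varsigma e_\nu+\gamma^{-2}W_\nu),$$

and the clipping condition gives $s\in[0,2]$. Round $s$ to a positive grid value within distance $\iota$. By Property 1, the corresponding child of $\nu$ is admissible. A restart returns to a point for which the claim is already known, and the method cannot step from there until the next kick. This proves the claim.

**Conclusion.** Use the same $Z_1,\dots,Z_T$ and the same private randomness for all $f\in\mathcal H$. By the claim, on $E\cap E'$ every answer equals the first term of (3), which does not depend on $f$. Hence neither does $\hat x$. Property 4 gives

$$\sum_{f\in\mathcal H}\Pr\nolimits_f\big[f(\hat x)\ge c_1G\big]\ge\Pr[E\cap E']\ge\frac14 .$$

Since $|\mathcal H|\le24\gamma^{3q-1}$ and $\gamma\ge100$, some term exceeds $\gamma^{-3q}$. Finally, $G=\gamma b=\Omega(\gamma\varepsilon_T)$. ∎

### A.2 Proof of Theorem 2

Write $f_t=f(x_t)-f_\star$ and $d_t=\mathrm{clip}_{\tau_t}(g_t)-\nabla f(x_t)$. Smoothness gives $\|\nabla f(x_t)\|^2\le2Lf_t$. Set

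$$m=\Big\lfloor\frac T{3\ell}\Big\rfloor,\qquad \tau'=\sigma\Big(\frac T\ell\Big)^{1/p},\qquad \eta'=\frac D{12\ell\tau'},\qquad F=\frac{10D^2}{\eta'm},$$

$$\Gamma=\Big(\frac{LF\sigma^q}m\Big)^{1/(q+2)},\qquad \tau''=\sigma^q\Gamma^{1-q},\qquad \eta''=\frac\Gamma{L\tau''}.$$

These choices give $\sigma^p(\tau'')^{1-p}=\Gamma$, $F=\eta''m\Gamma^2$, and $\Gamma D=O(\ell\kappa_T^{1/(q+2)}\varepsilon_T)$.

**The rule.** Run up to $\ell$ consecutive rounds, each with three phases.

1. Use $(\eta',\tau')$ for a number of steps drawn uniformly from $\{0,\dots,m-1\}$.
2. Use $(\eta'',\tau'')$ for an independent number of steps with the same distribution.
3. Use stepsize zero for $m$ steps, and estimate the gradient by Lemma 6. If the estimate has norm at most $8\Gamma$, stop.

After stopping, or after the last round, all stepsizes are zero.

Up to powers of $\ell$, we have $\Gamma\asymp T^{-(q+1)/(q(q+2))}$ and $\eta''\Gamma T\asymp T^{-1/(q(q+2))}$. So the condition $T\ge T_0\ell^k$ ensures that

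$$\tau',\tau''\ge6LD,\qquad \eta''\tau''\le\frac D{12\ell},\qquad \eta''\Gamma\le\frac D{12T},$$

and that Lemma 6 applies with error at most $\Gamma$. In particular, $\eta',\eta''\le1/(4L)$.

**The iterates stay bounded.** Let $\Phi_t=\frac12\|x_t-x_\star\|^2$. Assumption 1 and $\eta_t\le1/(4L)$ give

$$\Phi_{t+1}\le\Phi_t-\tfrac12\eta_tf_t+\eta_t\langle d_t,x_\star-x_t\rangle+\eta_t^2\|d_t\|^2.\tag{4}$$

Let $I_t$ indicate that $\Phi_s\le4D^2$ for all $s\le t$. When $I_t=1$, we have $\|x_t-x_\star\|\le3D$ and $\|\nabla f(x_t)\|\le3LD$. Lemma 5 applies with $a_t=\eta_t$, so $I_{T+1}=1$ with probability at least $1-e^{-\ell}$.

**Each round has a constant chance of success.** Condition on the history before a round. To compute expectations at the random end of a phase, extend the phase to $m$ steps and average.

Multiply (4) by $I_t$, sum over Phase 1, and use $I_{t+1}\le I_t$ and the expectation bound in Lemma 5. At the end of Phase 1 this gives $\mathbb E[I_tf_t]\le F$.

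In Phase 2, when $I_t=1$, smoothness and (11) give

$$\mathbb E_t f_{t+1}\le f_t-\tfrac34\eta''\|\nabla f(x_t)\|^2+2\eta''\Gamma\|\nabla f(x_t)\|+2\eta''\Gamma^2\le f_t-\tfrac12\eta''\|\nabla f(x_t)\|^2+6\eta''\Gamma^2,$$

where $\mathbb E_t$ conditions on everything before $g_t$ is drawn. So at the end of Phase 2,

$$\mathbb E\big[I_t\|\nabla f(x_t)\|^2\big]\le\frac{2F}{\eta''m}+12\Gamma^2=14\Gamma^2.$$

By Markov's inequality, the event that $I_t=1$ and $\|\nabla f(x_t)\|>7\Gamma$ has conditional probability less than $1/e$.

**Conclusion.** This event occurs in all $\ell$ rounds with probability at most $e^{-\ell}$. Some gradient estimate is inaccurate with probability at most $\ell e^{-2\ell}\le e^{-\ell}$. Hence, with probability at least $1-3e^{-\ell}\ge1-\delta$, the rule stops within $3D$ of $x_\star$ at a point whose gradient norm is at most $9\Gamma$. Assumption 1 bounds its error by $27\Gamma D$. ∎

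### A.3 Proof of Theorem 3

Keep the notation $f_t$ and $d_t$, and write $\hat g_t=\mathrm{clip}_{\tau_t}(g_t)$. Let $a_t=\alpha t$ and $S_t=\alpha t(t+1)/2$. With $z_t=x_t+\frac{t-2}2(x_t-x_{t-1})$, the iteration (2) becomes

$$z_1=x_1,\qquad z_{t+1}=z_t-a_t\hat g_t,\qquad x_{t+1}=x_t+\frac{a_t}{S_t}(z_{t+1}-x_t).$$

Smoothness, followed by $f_t\le\langle\nabla f(x_t),x_t-x_\star\rangle$, gives

$$S_tf_{t+1}-S_{t-1}f_t\le a_t\langle\nabla f(x_t),z_{t+1}-x_\star\rangle+L\alpha\|z_{t+1}-x_t\|^2 .$$

We also have the identity

$$\tfrac12\|z_{t+1}-x_\star\|^2-\tfrac12\|z_t-x_\star\|^2=-a_t\langle\hat g_t,z_{t+1}-x_\star\rangle-\tfrac12a_t^2\|\hat g_t\|^2 .$$

Put $\Phi_t=S_{t-1}f_t+\frac12\|z_t-x_\star\|^2$. Adding the two displays and using $\langle d_t,\hat g_t\rangle-\frac12\|\hat g_t\|^2\le\frac12\|d_t\|^2$ gives

$$\Phi_{t+1}\le\Phi_t+a_t\langle d_t,x_\star-z_t\rangle+a_t^2\|d_t\|^2+L\alpha\|z_{t+1}-x_t\|^2 .$$

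We check the conditions of Lemma 5, assuming that $\Phi_s\le4D^2$ for all $s\le t$.

- Each of $z_1,\dots,z_t$ is within $3D$ of $x_\star$, and $x_t$ is a convex combination of them. So $\|z_{t+1}-x_t\|\le7D$, and the last term is at most $D^2/T$.
- We have $\|\nabla f(x_t)\|^2\le32LD^2/(\alpha t^2)$. For $t\ge2$ this follows from $S_{t-1}\ge\alpha t^2/4$, and for $t=1$ from $L\alpha\le1$. Since $L\alpha\ell^2\le1/20000$, it follows that $\tau_t\ge2\|\nabla f(x_t)\|$.
- We have $a_t\tau_t=D/(12\ell)$ and $\tau_t\ge\sigma(T/\ell)^{1/p}$. Hence $a_t\sigma^p\tau_t^{1-p}\le D/(12T)$.

With probability at least $1-\delta$, Lemma 5 gives $f_{T+1}\le4D^2/S_T\le8D^2/(\alpha T^2)$. Substituting $\alpha$ completes the proof. ∎

## B Theoretical Analysis

This appendix proves Lemma 1. Its hypotheses imply

$$b\le\gamma^{-4},\q\quad G\le1,\qquad \gamma^{-4}nG\le1/\gamma .$$

### B.1 The Tree

Let $J=\lceil2n/\gamma\rceil$. We use a space whose orthonormal basis has three groups:

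- a vector $e_\nu$ for every node;
- vectors $v_0,\dots,v_J$ and $v_\bullet$;
- two vectors $h_1,h_2$.

Tree points have the form $x=y+z$, where $y$ lies in the span of the first group and $z=\sum_iz_iv_i+z_\bullet v_\bullet$. Sums over $i$ run from $0$ to $J$.

The root is the origin. From each node with $|\nu|<n$ there leave two edges,

$$s\mapsto x_\nu+s(\pm e_\nu+\gamma^{-2}W_\nu),\qquad s\in[0,2].$$

The children of $\nu$ are the grid points on these edges. Every tree point has a unique path from the root, consisting of initial segments of at most $n$ edges. Lengths of segments are measured in $s$, and a dot denotes differentiation in $s$.

Define scalars $Q,A$ and a vector $P$. They vanish at the root, are continuous along paths, and obey

$$\dot Q=b\tanh(s/b),\qquad \dot P=\dot y-b^{-2}\dot Q\,P,\qquad \dot A=G\langle W,\dot z\rangle-b^{-1}\dot Q\,A.\tag{5}$$

With $\omega(u)=(1-u^2)_+^2$, the field $W$ is given by

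$$\omega_i=\omega(Q/G-i),\qquad \omega_\bullet=\sum_i\omega_i(z_i-18/\gamma)_+,\qquad W=\sum_i\omega_iv_i+\omega_\bullet v_\bullet .$$

Its value at $x_\nu$ is $W_\nu$. This defines all the objects recursively, one edge at a time.

Since $0\le Q\le2bn\le JG$, some $\omega_i$ is at least $9/16$ at every point. At most two $\omega_i$ are nonzero. Expanding the definition of $W$ gives

$$\langle W,v_j+v_\bullet-z\rangle=\omega_j-R,\qquad R:=\sum_i\omega_i\min\{z_i,18/\gamma\}+\omega_\bullet z_\bullet.\tag{6}$$

**Lemma 2.** *Throughout the tree:*

1. *$0\le z_i,z_\bullet\le1$, $\|W\|\le2$ and $0\le R\le54/\gamma$.*
2. *$\langle P,\dot y\rangle=\dot Q$, $\|P\|\le b$, $0\le\langle P,y\rangle\le3b$ and $|\frac d{ds}\langle P,y\rangle|\le3\dot Q/b$.*
3. *$0\le A\le33b$.*

*Proof.* (1) An initial segment of length $s$ increases $Q$ by $\phi(s)=b^2\ln\cosh(s/b)$, and

$$\tfrac13\min\{s^2,bs\}\le\phi(s)\le2b .$$

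Fix a path from the root. All coordinates of $z$ are nondecreasing along it. The coordinate $z_i$ changes only on segments that start where $\omega_i>0$. If there are $k_i$ such segments, then $\sum_ik_i\le2n$.

These $k_i$ segments increase $Q$ by at most $2G+2b\le3G$ in total. Those with $s\ge b$ therefore have total length at most $9\gamma$. By Cauchy–Schwarz, the others have total length at most $3\sqrt{k_iG}$. Thus $z_i\le9/\gamma+3\gamma^{-2}\sqrt{k_iG}$, and

$$\sum_i(z_i-9/\gamma)_+^2\le18\gamma^{-4}nG\le18/\gamma.$$

As $\gamma\ge100$, this gives $z_i\le1$, $\omega_\bullet\le1$ and $\|W\|\le2$.

On an edge leaving $\nu$, we have $\dot z_\bullet=\sum_i\dot z_i\,(z_i(x_\nu)-18/\gamma)_+$. By monotonicity,

$$z_\bullet\le\sum_iz_i(z_i-18/\gamma)_+\le\sum_i(z_i-9/\gamma)_+^2\le18/\gamma.$$

The bound on $R$ follows.

(2) At a node $\nu$, the vector $P$ lies in the span of the earlier edge directions, so $P\perp e_\nu$. On an outgoing edge, $\chi=\langle P,\dot y\rangle$ solves $\dot\chi=1-\chi\tanh(s/b)/b$ with $\chi(0)=0$. Hence $\chi=b\tanh(s/b)=\dot Q$. It follows that

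$$\frac d{ds}\|P\|^2=2\dot Q\big(1-\|P\|^2/b^2\big),\qquad \frac d{ds}\langle P,y\rangle=\dot Q+s-b^{-2}\dot Q\langle P,y\rangle .$$

The first identity gives $\|P\|\le b$. Since $u/\tanh u\le1+u$ and $s\le2$, we have $0\le\dot Q+s\le3\dot Q/b$. The second identity then gives the remaining claims.

(3) We have $0\le G\langle W,\dot z\rangle\le4b/\gamma$, so $A\ge0$. While $A\ge b$,

$$\dot A\le4b/\gamma-b\tanh(s/b),$$

and the right side is positive only if $s<8b/\gamma$. Each segment can therefore increase $(A-b)_+$ by at most $32b^2/\gamma^2$. Hence $A\le b+32nb^2/\gamma^2\le33b$. ∎

### B.2 Values and Gradients on the Tree

For $k\in\{1,2\}$ and $j\in\{0,\dots,J\}$, we will build an objective with minimizer $x_\star^{k,j}=h_k+v_\bullet+v_j$. On the tree, prescribe its value $H$ and its gradient $V$ by

$$H=34b-A+\tfrac12G\omega_j,\qquad V=-GW+\beta P-Mh_k,$$

where

$$\beta=A/b+\tfrac12\omega'(Q/G-j),\qquad M=68b-2A+GR-\beta\langle P,y\rangle .$$

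By (5) and (6),

$$\dot H=-G\langle W,\dot z\rangle+\beta\dot Q,\qquad \langle V,x-x_\star^{k,j}\rangle=2H.\tag{7}$$

Lemma 2 gives $|\beta|\le34$ and $|M|\le224b$. Therefore

$$b+\tfrac12G\omega_j\le H\le G,\qquad \|V+GW\|\le258b,\qquad \|V\|^2\le25G^2\le4H.\tag{8}$$

**Lemma 3.** *Let $x=y+z$ and $x'=y'+z'$ be tree points, and put $\rho=\|y'-y\|$. Then*

$$\|V(x')-V(x)\|=O(\rho),\qquad |\langle V(x),x'-x\rangle|=O(\rho),$$

$$|H(x')-H(x)-\langle V(x),x'-x\rangle|=O(\rho^2).$$

*Proof.* First suppose that $x$ lies on the path from the root to $x'$. Write $\Delta$ for the increment from $x$ to $x'$. The estimates below also hold for increments to intermediate points.

*The clock.* The segments between $x$ and $x'$ have orthogonal $y$-increments. The vector $P(x)$ gives the derivative of $Q$ at the start of the first segment and is orthogonal to the other segments. Since $0\le\phi''\le1$,

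$$0\le\Delta Q-\langle P(x),\Delta y\rangle\le\rho^2/2,\qquad\text{so}\qquad \Delta Q\le b\rho+\rho^2/2.\tag{9}$$

*The drift.* The segments have total length at most $\sqrt n\rho$. Hence the path of $z$ has length at most $2\gamma^{-2}\sqrt n\rho\le2\rho/\sqrt G$. Both $W$ and $R$ are bounded and $O(1)$-Lipschitz in $(Q/G,z)$, because at most two $\omega_i$ are nonzero at each point. By (9),

$$\|\Delta W\|+|\Delta R|=O\big(\min\{1,\Delta Q/G\}+\|\Delta z\|\big)=O(\rho/\sqrt G).\tag{10}$$

*The hidden terms.* Solving the equation for $P$ in (5) gives

$$P(x')=e^{-\Delta Q/b^2}P(x)+\int e^{-(Q(x')-Q)/b^2}\,dy .$$

Each coordinate of $y$ is monotone along the path, so the integral has norm at most $\rho$. Thus $\|\Delta P\|\le\rho+\Delta Q/b$.

By (5) and Lemma 2, each of $A$, $b\beta$ and $\langle P,y\rangle$ also changes by $O(\rho+\Delta Q/b)$. All four quantities are $O(b)$. Using (9) when $\rho\le b$, we conclude that each changes by $O(\min\{\rho,b\})$. Together with (10), this proves the first two claims.

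*The remainder.* By (7),

$$\Delta H-\langle V(x),\Delta x\rangle=-G\int\langle W-W(x),dz\rangle+\int(\beta-\beta(x))\,dQ+\beta(x)\big(\Delta Q-\langle P(x),\Delta y\rangle\big).$$

The first term is $O(\rho^2)$ by (10) and the bound on the path of $z$. The second is $O(\min\{\rho/b,1\}(b\rho+\rho^2))=O(\rho^2)$. The third is $O(\rho^2)$ by (9).

*General pairs.* Let $u$ be the last common point of the paths to $x$ and $x'$. The $y$-increments from $u$ to these two points have nonpositive inner product, so both have norm at most $\rho$. Apply the estimates above to each of them.

The first claim follows by the triangle inequality, and the second from $\|z'-z\|\le4\rho/\sqrt G$. The remainder for $(x,x')$ equals the difference of the two remainders based at $u$, plus $\langle V(u)-V(x),x'-x\rangle$. The $y$-part of this inner product is $O(\rho^2)$. Its $z$-part is $O(\sqrt G\rho)\cdot O(\rho/\sqrt G)=O(\rho^2)$. ∎

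### B.3 Proof of Lemma 1

Property 1 holds by construction.

**Extension.** Fix $(k,j)$. We apply Lemma 4 to the points $x_\nu-x_\star^{k,j}$, with the prescribed values and gradients.

Take two such points $a,a'$, with data $(H,V)$ and $(H',V')$. Let $\lambda\ge0$ and $r=\|a'-\lambda a\|$. The $h_k$-coordinate shows that $|1-\lambda|\le r$. If $r\ge1/2$, then $\lambda\le3r$, and both conditions of Lemma 4 follow from the boundedness of $H$ and $V$.

Suppose that $r<1/2$. There is at most one coordinate in which $y$ and $y'$ are different and both nonzero. There they differ by at most $r+2|1-\lambda|\le3r$. In every other coordinate $e$, we have $|y'_e-y_e|\le2|y'_e-\lambda y_e|$. Hence $\|y'-y\|\le4r$.

Lemma 3 now gives $\|V'-\lambda V\|=O(r)$. Since $\langle V,a\rangle=2H$ by (7), it also gives

$$H'-\lambda^2H-\lambda\langle V,a'-\lambda a\rangle=\big[H'-H-\langle V,a'-a\rangle\big]+(1-\lambda)\langle V,a'-a\rangle+(1-\lambda)^2H=O(r^2).$$

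By (8) and Lemma 4, there is an $O(1)$-smooth function $f_{k,j}\ge0$ with the prescribed data at all nodes. It is homogeneous of degree two about $x_\star^{k,j}$, so

$$\langle\nabla f_{k,j}(x),x-x_\star^{k,j}\rangle=2f_{k,j}(x)\ge f_{k,j}(x).$$

Let $\mathcal H$ consist of these $2(J+1)$ functions. As $\|x_\star^{k,j}\|=\sqrt3$, Property 2 holds. Property 3 follows from (8).

**Every point is bad for some objective.** Let $r=c_3\sqrt G$ for a small absolute constant $c_3\le1/4$. Suppose that $f_{k,j}(x)\le r^2$ for all $(k,j)$. By Lemma 4, for each $(k,j)$ the point $x$ is within $r$ of a point of the form $\lambda x_\nu+(1-\lambda)x_\star^{k,j}$.

For $(k,j)=(2,0)$, this gives $|\langle x,h_1\rangle|\le r$. For $(k,j)=(1,0)$, it then gives $\lambda$ and $\nu$ with

$$\|x-\lambda x_\nu-(1-\lambda)x_\star^{1,0}\|\le r,\qquad |1-\lambda|\le2r.$$

Choose $j$ with $\omega_j\ge9/16$ at $x_\nu$. The point $\bar x=\lambda x_\nu+(1-\lambda)x_\star^{1,j}$ is within $4r$ of $x$. By (8) and homogeneity, $f_{1,j}(\bar x)\ge G/16$.

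The square root of a nonnegative $C_1$-smooth function is $\sqrt{C_1}$-Lipschitz. Therefore

$$r\ge\sqrt{f_{1,j}(x)}\ge\sqrt G/4-4r\sqrt{C_1},$$

which is false when $c_3$ is small. This proves Property 4 with $c_1=c_3^2$. ∎

**Remark 2 (dimension).** The construction as written has exponential dimension, but polynomial dimension suffices. Replace the $e_\nu$ by unit vectors whose pairwise inner products are at most $\iota/(2n^2)$ in absolute value. Random signs give such vectors in dimension polynomial in $n/b$. Map $y$ and $P$ linearly, and compute $\langle P,y\rangle$ in $M$ after this map.

Each pair of nodes involves at most $2n$ of these vectors. Inner products in their span change by at most $\iota/n$ times the product of the norms. So $M$ changes by $O(b\iota)$, and the remainder in Lemma 3 changes by $O(\iota\rho)$. Distinct nodes have $\rho\ge\iota$, so every estimate used above persists with different absolute constants.

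## C Technical Lemmas

The first lemma is a homogeneous version of the extension formula of [24], with an added distance penalty regularized as in [25].

**Lemma 4.** *Let $K\ge1$, and let finitely many triples $(a_i,H_i,V_i)$ satisfy $\|V_i\|^2\le4H_i$. Suppose that for all $i,j$ and $\lambda\ge0$, with $r=\|a_j-\lambda a_i\|$,*

$$\|V_j-\lambda V_i\|\le Kr,\qquad |H_j-\lambda^2H_i-\lambda\langle V_i,a_j-\lambda a_i\rangle|\le Kr^2 .$$

*Let $\mathcal K$ be the union of the rays $\{\lambda a_i:\lambda\ge0\}$. Then there is an $O(K)$-smooth function $f$ such that, for all $x$, $i$ and $\lambda\ge0$,*

$$f(\lambda x)=\lambda^2f(x),\qquad f(a_i)=H_i,\qquad \nabla f(a_i)=V_i,\qquad f(x)\ge\mathrm{dist}(x,\mathcal K)^2 .$$

*Proof.* We use the standard fact that a finite function $f$ is $2B$-smooth if $f+B\|\cdot\|^2$ is convex and $f-B\|\cdot\|^2$ is concave.

For $u=\lambda a_i$, put $T_u(x)=\lambda^2H_i+\lambda\langle V_i,x-u\rangle$, and let $B=4K$. By scaling the hypotheses, with continuity at the origin, all $u,u'\in\mathcal K$ satisfy

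$$T_{u'}(x)-T_u(x)\le K\|u-u'\|^2+K\|u-u'\|\,\|x-u'\|\le B\big(\|x-u\|^2+\|x-u'\|^2\big).$$

Define

$$\varphi(x)=B\|x\|^2+\inf_{u\in\mathcal K}\{T_u(x)+B\|x-u\|^2\},\qquad f_0=\mathrm{conv}\,\varphi-B\|\cdot\|^2,$$

where conv denotes the convex envelope. The function $\varphi$ dominates each affine function $T_u(x)+B\|x\|^2-B\|x-u\|^2$, and so does its envelope. Hence

$$|f_0(x)-T_u(x)|\le B\|x-u\|^2\qquad\text{for all }u\in\mathcal K.$$

Since $\varphi-2B\|\cdot\|^2$ is an infimum of affine functions,

$$\varphi(x+h)+\varphi(x-h)\le2\varphi(x)+4B\|h\|^2.$$

Translating convex combinations by $\pm h$ shows that the envelope satisfies the same inequality. So $f_0$ is $2B$-smooth.

Next, put

$$\Psi(x)=\sup_h\{\mathrm{dist}(x+h,\mathcal K)^2-2\|h\|^2\}.$$

Then $\mathrm{dist}(\cdot,\mathcal K)^2\le\Psi\le2\,\mathrm{dist}(\cdot,\mathcal K)^2$. The function $\Psi+2\|\cdot\|^2$ is a supremum of affine functions. Moreover,

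$$\Psi(x)-2\|x\|^2=\sup_h\big\{\big[\mathrm{dist}(x+h,\mathcal K)^2-\|x+h\|^2\big]-\|x-h\|^2\big\}$$

is concave, because the expression in braces is jointly concave. So $\Psi$ is $4$-smooth.

Take $f=f_0+(B+2)\Psi$. Both summands are homogeneous of degree two, and $f$ has the prescribed values and gradients. If $u=\lambda a_i$ is a point of $\mathcal K$ nearest to $x$, then

$$f(x)\ge T_u(x)+2\|x-u\|^2\ge\lambda^2\big(H_i-\|V_i\|^2/4\big)+\|x-u\|^2\ge\|x-u\|^2.\qquad∎$$

We next recall the usual clipping estimates. Suppose that $\tau\ge2\|\nabla f(x)\|$, and put $\xi=g-\nabla f(x)$ and $d=\mathrm{clip}_\tau(g)-\nabla f(x)$. Clipping is a projection, so $\|d\|\le\min\{\|\xi\|,2\tau\}$. Also, $\|d-\xi\|\le\|\xi\|\mathbf 1[\|\xi\|>\tau/2]$. Therefore

$$\|d\|\le2\tau,\qquad \|\mathbb Ed\|\le2\sigma^p\tau^{1-p},\qquad \mathbb E\|d\|^2\le2\sigma^p\tau^{2-p}.\tag{11}$$

As in [2, 3], the next lemma uses a single maximal inequality to avoid a union bound over time.

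**Lemma 5.** *Let $\Phi_t$, $a_t\ge0$, $\tau_t$ and $u_t$ be determined before $g_t$ is drawn, with $\Phi_1\le D^2$. Put*

$$I_t=\mathbf 1\big[\max_{s\le t}\Phi_s\le4D^2\big],\qquad N_t=a_t\langle d_t,u_t\rangle+a_t^2\|d_t\|^2 .$$

*Suppose that $I_t=1$ implies $\Phi_{t+1}\le\Phi_t+N_t+D^2/T$ and*

$$\|u_t\|\le3D,\qquad \tau_t\ge2\|\nabla f(x_t)\|,\qquad a_t\tau_t\le\frac D{12\ell},\qquad a_t\sigma^p\tau_t^{1-p}\le\frac D{12T}.$$

*Then $\mathbb E_t[I_tN_t]\le D^2/T$ and $\Pr[I_{T+1}=1]\ge1-e^{-\ell}$.*

*Proof.* Let $Y_t=\ell I_tN_t/D^2$. The hypotheses and (11) give

$$|Y_t|\le\frac{4\ell a_tI_t\|d_t\|}D\le1,\qquad \mathbb E_tY_t\le\frac{2\ell}{3T},\qquad \mathbb E_tY_t^2\le\frac{2\ell}{9T}.$$

Since $e^y\le1+y+y^2$ for $y\le1$, the process $\exp(\sum_{s\le t}Y_s-\ell t/T)$ is a supermartingale. By Ville's inequality, with probability at least $1-e^{-\ell}$ we have $\sum_{s\le t}I_sN_s\le2D^2$ for all $t\in[T]$.

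On this event, $I_t=1$ implies $\Phi_{t+1}\le D^2+2D^2+D^2$, and so $I_{t+1}=1$. ∎

The last lemma is the classical median-of-means bound.

**Lemma 6.** *Given $m\ge7\ell$ samples at one point, there is an estimate of the gradient whose error is $O(\sigma(\ell/m)^{1/q})$ with probability at least $1-e^{-2\ell}$.*

*Proof.* Form $7\ell$ blocks of size $k=\lfloor m/(7\ell)\rfloor$. By symmetrization and $p\le2$, the sum of the noise vectors in a block has $L^p$ norm at most $2\sigma k^{1/p}$. So each block mean is within $r=20\sigma k^{-1/q}$ of the gradient with probability at least $0.9$.

By Hoeffding's inequality, a strict majority of the block means are within $r$, except with probability at most $e^{-2\ell}$. Output a block mean that is within $2r$ of a strict majority of the block means. On the event above, such a mean exists and its error is at most $3r$. ∎
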